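# A Short Convergence Proof for Belief Propagation With Interspike-Interval Coding by Exchanging Two Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interspike intervals (ISIs) can serve as random samples for probabilistic inference. Steimer and Douglas (2013) built a Belief-Propagation processor on this idea and justified it by a law of large numbers. At each spike of two independent renewal trains with finite mean ISIs, a bounded function is evaluated at the latest ISI of either train. The average of these values converges in probability to the integral of the function against the product of the two ISI distributions. We give a short, self-contained proof of this theorem. Its one nonroutine step is to exchange two intervals of the same train. The only limit theorems it uses are the strong law for independent, identically distributed variables and bounded convergence. The proof needs neither stationarity, nor ISI densities, nor the summability condition of the original statement.

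## 1 Introduction

A system that computes by sampling is reliable only if its sample averages settle on the right values. This needs proof when the samples are interspike intervals (ISIs), because an ISI is both a numerical value and a piece of the clock. The same random variables decide what is sampled, how often a value is reused, and how many samples fit into a time window.

This situation arises in the spike-based processor of Steimer and Douglas (2013), cited below as SD. The processor represents the messages of Belief Propagation (Kschischang, Frey, & Loeliger, 2001) by ISI distributions, and it has since been taken up in analog circuit design (Chien, 2018). Its mathematical foundation is SD's proposition 4.1, which says that a windowed sum of function evaluations approximates a multiple of the sum-product integral. SD prove this through an analysis of conditional independencies, a variance bound for a fixed number of spikes, and a transfer from fixed spike numbers to fixed time windows.

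In this paper we derive the whole proposition from one elementary inequality. We keep SD's idea of bounding a correlation by the probability that too few spikes separate two samples. We obtain such a bound from a textbook symmetry: permuting the completed intervals of a renewal process does not change how many have been completed (see the problems in Ross, 1996, chapter 3).

Section 1.1 sets up the model. Section 2 describes the result and the idea behind it, and section 3 discusses extensions and earlier approaches. Section 4 contains the formal statements and proofs, and depends only on section 1.1.

### 1.1 Basics of Sampling With Interspike Intervals

Two spike trains arrive along variables $X$ and $Y$. Their spike times in $[0,\infty)$ are $s_1<s_2<\dots$ and $u_1<u_2<\dots$ respectively. Every spike is labeled with the ISI that it completes:

$$X_i:=s_i-s_{i-1},\qquad Y_j:=u_j-u_{j-1}\qquad (i,j\ge 2).$$

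The first spikes have labels $X_1$ and $Y_1$, and the sampler starts at a position $(X_0,Y_0)$. We call $I:=(s_1,u_1,X_0,Y_0,X_1,Y_1)$ the initial data, and we make two assumptions.

**(A1)** The variables $I,X_2,X_3,\dots,Y_2,Y_3,\dots$ are mutually independent. For $i,j\ge2$, $X_i$ has law $m_X$ and $Y_j$ has law $m_Y$. These are distributions on $(0,\infty)$ with finite means $1/r_X$ and $1/r_Y$. The law of $I$ is arbitrary.

**(A2)** The function $f(x,y)$ is real-valued, measurable and bounded.

The independent, stationary renewal trains of SD satisfy (A1). In particular, a stationary renewal train necessarily has a finite mean ISI. Trains that start with a spike at time $0$ are covered as well.

Let $N_X(t)$ and $N_Y(t)$ count the spikes of the two trains in $[0,t]$. The position of the sampler at time $t$ is the pair of latest labels, $(X_{N_X(t)},Y_{N_Y(t)})$. Each spike updates this position and then triggers an evaluation of $f$, which SD call a *function spike*. The window $[0,T]$ contains $n_{tot}(T):=N_X(T)+N_Y(T)$ function spikes, and their sum is

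$$b(T):=\sum_{i=1}^{N_X(T)} f\big(X_i,Y_{N_Y(s_i)}\big)+\sum_{j=1}^{N_Y(T)} f\big(X_{N_X(u_j)},Y_j\big). \tag{1}$$

The total rate and the target integral are

$$r_{tot}:=r_X+r_Y,\qquad \mu=\mu(f):=\iint f(x,y)\,m_X(\mathrm dx)\,m_Y(\mathrm dy). \tag{2}$$

We write $\operatorname{plim}$ for a limit in probability.

## 2 Results

### 2.1 Convergence of the Summed Function Spikes

Under (A1) and (A2), $b(T)/T$ converges in probability to $r_{tot}\,\mu$ (theorem 4.1). In SD's stationary setting, the expected number of function spikes is $\mathbb E[n_{tot}]=r_{tot}T$ and their mean value is $\mathbb E[f]=\mu$. These are SD's equations 15 and 16, which we recover independently in corollary 4.3. Whenever $\mu\ne0$, so that the quotient is defined, we therefore obtain

$$\operatorname*{plim}_{T\to\infty}\frac{b(T)}{\mathbb E[n_{tot}]\cdot\mathbb E[f]}=1. \tag{3}$$

This is the full assertion of SD's proposition 4.1. SD also require the ISI distributions to be "well behaved", meaning that the probabilities of $k$ successive spikes all coming from one train are summable over $k$. We do not use this condition.

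The processor applies the result to a nonnegative factor $f_z(x,y)$ with output value $z$, and to $F:=\int f_z\,\mathrm dz$. If both functions satisfy (A2) and $\mu(F)>0$, the quotient of their windowed sums converges in probability to $\mu(f_z)/\mu(F)$. This is the normalized sum-product message of SD's equation 10.

### 2.2 Description of the Exchange Argument

Consider two spikes of the $Y$-train with at least two $X$-spikes between them. The later $Y$-spike reads the *last* complete $X$-interval in this gap. Imagine that it read the *first* complete $X$-interval in the gap instead.

Exchanging these two intervals moves only $X$-spikes inside the gap and preserves all probabilities. The two readings are therefore interchangeable when we compute a correlation with the earlier sample. The imagined reading is easy to handle, because the first interval that begins after the earlier $Y$-spike is a fresh draw from $m_X$. Any correlation between the two samples thus comes from the event that fewer than two $X$-spikes separate them (lemma 4.2). For distant samples this event is unlikely, since the $X$-train has a positive rate.

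## 3 Discussion

### 3.1 Scope of the Argument

*Simultaneous spikes.* Assumption (A1) allows discrete ISIs, as used in SD's simulations, so the two trains may fire together. In equation 1 both spikes then read the fully updated position. If the $Y$-spike is instead processed first, it reads the $X$-train just before $u_j$. The proof is the same, with each condition $s_p\le u<s_{p+1}$ replaced by $s_p<u\le s_{p+1}$. The opposite order is symmetric.

*More inputs.* For any finite number of independent trains, fix the train that fires and make the replacement and the exchange of lemma 4.2 in all other trains at once. By the union bound, the right side of inequality 7 becomes a sum with one such term for each other train. The rest of the proof is unchanged.

*Error size.* SD's concrete example of well-behaved inputs has all ISIs in an interval $[\ell,L]$ with $\ell>0$. If also $s_1\le L$, the right side of inequality 7 vanishes for $k-j\ge K:=\lceil 2L/\ell\rceil$. The mean square in equation 6 is then at most $(2K-1)/n$.

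### 3.2 Comparison With Other Approaches

The closest earlier work is SD's own proof (their equations 19–47 and figure 12). We know of no other proof written for this statement. Each of its three parts has a shorter counterpart here.

First, SD follow the merged train, which in general is not a renewal process. They need a Bayesian network of independence statements to find the law of a sample. We treat one train at a time and never need that law.

Second, SD's lemma 4.2 uses the law of total covariance and the summability condition. We use one exchange of intervals, and we need only that distant correlations tend to zero. Our inequality 7 plays the role of their inequality 30.

Third, SD's lemma 4.3 passes to a time window through quantiles of spike times and conditioned sums. Here this is the single inequality 5. Replacing a random index by a deterministic one is a standard device (Anscombe, 1952), and for bounded summands it is immediate. The second-moment route to a weak law is likewise classical.

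One could also approach the theorem through general results that equate averages over sampling times with averages over time (Wolff, 1982; Melamed & Whitt, 1990). For independent sampling, Glynn and Sigman (1998) prove such results under ergodicity and mixing hypotheses or, with further conditions, for renewal samplers whose interval law is spread out. Citing them would move the main difficulty into a deeper theorem and add hypotheses.

A direct appeal to the ergodic theorem would need the joint ergodicity of the two trains, which can fail under (A1). For two independent stationary trains with integer ISIs, the offset between the trains modulo $1$ is random and never changes. The exchange argument covers this case with no extra work.

## 4 Materials and Methods

We begin with the main statement. Its proof uses one inequality, which is established directly afterwards in lemma 4.2. Section 4.2 then identifies the expected values in the stationary case.

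### 4.1 Convergence of $b(T)/T$

**Theorem 4.1.** *Under (A1) and (A2),*

$$\operatorname*{plim}_{T\to\infty}\frac{b(T)}{T}=r_{tot}\,\mu .$$

*Proof.* Let $a_j:=N_X(u_j)$ be the index of the $X$-label read by the $j$-th $Y$-spike. The strong law of large numbers gives $s_i/i\to1/r_X$ and $u_j/j\to1/r_Y$ almost surely. Since $s_{N_X(t)}\le t<s_{N_X(t)+1}$ for $t\ge s_1$, and likewise for $Y$, we have almost surely

$$\frac{N_X(t)}{t}\to r_X,\qquad \frac{N_Y(t)}{t}\to r_Y,\qquad \frac{a_j}{j}\to\frac{r_X}{r_Y}>0. \tag{4}$$

Subtracting $\mu$ from $f$ subtracts $\mu\, n_{tot}(T)/T$ from $b(T)/T$, and this term tends to $r_{tot}\mu$. So we may assume $\mu=0$ and, after rescaling, $|f|\le1$. By symmetry it suffices to show that the second sum in equation 1, divided by $T$, tends to $0$ in probability.

The terms of that sum are $f_j:=f(X_{a_j},Y_j)$. With $n:=\lceil r_YT\rceil$,

$$\Bigg|\sum_{j=1}^{N_Y(T)}f_j-\sum_{j=1}^{n}f_j\Bigg|\le|N_Y(T)-n|=o(T)\quad\text{almost surely}. \tag{5}$$

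By Chebyshev's inequality, it is therefore enough to show that

$$\mathbb E\Bigg[\bigg(\frac1n\sum_{j=1}^n f_j\bigg)^{2}\Bigg]=2\iint_{0<\alpha<\beta<1}\mathbb E\big[f_{\lceil\alpha n\rceil}f_{\lceil\beta n\rceil}\big]\,\mathrm d\alpha\,\mathrm d\beta \tag{6}$$

tends to $0$. (The identity holds because $\frac1n\sum_{j\le n}f_j=\int_0^1f_{\lceil\alpha n\rceil}\,\mathrm d\alpha$.) For fixed $0<\alpha<\beta$, equation 4 gives $a_{\lceil\beta n\rceil}-a_{\lceil\alpha n\rceil}\to\infty$ almost surely, so the integrand tends to $0$ by lemma 4.2. Its absolute value is at most $1$, and bounded convergence finishes the proof. □

**Lemma 4.2.** *Assume (A1) and (A2), with $\mu=0$ and $|f|\le1$. Let $a_j:=N_X(u_j)$ and $f_j:=f(X_{a_j},Y_j)$. Then for $1\le j<k$,*

$$\big|\mathbb E[f_jf_k]\big|\le 2\,P(a_k-a_j\le1). \tag{7}$$

*Proof.* We compare $f_k$ with $g:=f(X_{a_j+2},Y_k)$. Put $s_0:=-\infty$, so that $\{a_j=p\}=\{s_p\le u_j<s_{p+1}\}$ for every $p\ge0$.

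*Independence.* The event $\{a_j=p\}$, and the value $f_j=f(X_p,Y_j)$ on it, are determined by $I$, the $X$-labels of index at most $p+1$, and the $Y$-labels of index at most $j$. By (A1), the pair $(X_{p+2},Y_k)$ is independent of these and has law $m_X\otimes m_Y$. Hence

$$\mathbb E[f_j\,g]=\sum_{p\ge0}\mathbb E\big[f_j\mathbf 1_{\{a_j=p\}}\big]\cdot\mu=0. \tag{8}$$

*Exchange.* Fix $p\ge0$ and $q\ge p+2$, and let

$$A:=\{a_j=p,\ a_k=q\}=\{s_p\le u_j<s_{p+1},\ \ s_q\le u_k<s_{q+1}\}.$$

Exchange $X_{p+2}$ and $X_q$ (if $q=p+2$, nothing changes). By (A1) this preserves the joint law of all the variables. It does not alter $X_p$, the $Y$-train, or any $s_i$ with $i\le p+1$ or $i\ge q$. So it leaves $A$ unchanged, and on $A$ it fixes $f_j$ and turns $f_k=f(X_q,Y_k)$ into $f(X_{p+2},Y_k)=g$. Thus

$$\mathbb E\big[f_j\,(f_k-g)\,\mathbf 1_A\big]=0. \tag{9}$$

These events $A$ partition $\{a_k-a_j\ge2\}$. Equations 8 and 9 now give

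$$\mathbb E[f_jf_k]=\mathbb E\big[f_j\,(f_k-g)\big]=\mathbb E\big[f_j\,(f_k-g)\,\mathbf 1_{\{a_k-a_j\le1\}}\big],$$

and the claim follows from $|f_j(f_k-g)|\le2$. □

### 4.2 Expected Values for Stationary Inputs

The convergence proof is complete. The following consequence confirms that its constants are the expected values appearing in equation 3. It also yields SD's equations 17 and 18.

**Corollary 4.3.** *Assume (A1) and (A2), and suppose that the labeled trains are stationary. Then for every $T>0$,*

$$\mathbb E[b(T)]=r_{tot}T\mu\qquad\text{and}\qquad\mathbb E[n_{tot}(T)]=r_{tot}T.$$

*In particular, the mean value per function spike, $\mathbb E[f]=\mathbb E[b(T)]/\mathbb E[n_{tot}(T)]$, equals $\mu$.*

*Proof.* By Markov's inequality,

$$\mathbb E[N_X(T)]=\sum_{i\ge1}P(s_i\le T)\le e^T\sum_{i\ge1}\big(\mathbb E[e^{-X_2}]\big)^{i-1}<\infty .$$

The same holds for $Y$, so $b(T)$ is integrable. Cut $[0,kT]$ into $k$ windows of length $T$. By stationarity there is almost surely no spike at their endpoints, and $b(kT)/k$ is an average of $k$ variables, each distributed as $b(T)$. Such averages are uniformly integrable and have mean $\mathbb E[b(T)]$. By theorem 4.1 they converge in probability to $r_{tot}T\mu$, which must therefore equal that mean. The second formula is the case $f=1$. □
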